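# The Hazard Rate Determines When Lists Help: Constant-Factor Bounds for High-Confidence Exact Ranking under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the number of comparisons needed to rank $n$ items exactly when each comparison shows up to $m$ items and reveals only a noisy winner. Ren, Liu, and Shroff showed that lists are no better than pairs under the multinomial logit model, and left other models open. We study random utility models with i.i.d. log-concave noise, and algorithms that are correct whenever winning probabilities respect the true ranking. Our bounds match up to constant factors when the error probability is at most $\min\{1/4,\,1/(n\log(1/d_{\min}))\}$, where $d_{\min}$ is the smallest normalized utility gap. In this regime we obtain three results.

(i) For every log-concave noise law, we determine the minimax sample complexity over utilities with a given range and minimum gap, up to universal constants. The saving from lists is bounded over all instances if and only if the hazard rate of the noise is bounded.

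(ii) Under a tail condition that holds for Gaussian, logistic, and Gumbel noise but not for uniform noise, one algorithm is optimal on every instance. It knows neither the noise law nor the gaps, and the constant factor does not depend on $n$, $m$, or the utilities.

(iii) For slowly growing hazard rates, we give the instance-wise complexity in closed form. With Gaussian noise and evenly spaced utilities of gap $d\le 1/4$, lists save a factor $\Theta(\log\min\{m,1/d\})$.

## 1 Introduction

### 1.1 Background and motivation

An active ranking algorithm repeatedly shows a set of items to a user, observes which one is chosen, and stops when it is confident of the full order. Its designer must decide how many items to show at a time, and which ones.

Ren, Liu, and Shroff [1] found two opposite behaviors. With negligible noise, $m$-wise comparisons reduce the cost from $\Theta(n\log n)$ to $\Theta(n\log_m n)$. Under the multinomial logit (MNL) model, their pairwise lower bound continues to hold for lists of any size. They left the limits of listwise ranking under more general models as an open problem.

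Adding items to a list has two effects. A given pair wins less often, but its wins come from further out in the tail of the noise, where a small utility difference can matter more. Under MNL the second effect is absent. Under Gaussian noise it is worth a factor $\log m$. Hence bounds that lose logarithmic factors cannot distinguish the two most common choice models. We seek bounds that are tight up to constants, uniformly in $m$, against all adaptive ways of choosing lists.

### 1.2 Models and problem statement

There are $n$ items and a list size limit $2\le m\le n$. A comparison over a set $S$ with $2\le |S|\le m$ returns item $i\in S$ with probability $p_{i,S}$.

*Assumptions.* **A1)** Comparisons are independent. **A2)** There is a unique true ranking $\succ$. **A3)** If $i\succ j$, then $p_{i,S}\ge p_{j,S}$ for every $S$ containing both, with strict inequality for $S=\{i,j\}$. For pairs, these are the assumptions of [1]. For lists, A3 constrains every two items of $S$, whereas [1] constrains only the best one.

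**Definition 1 ($\delta$-correct algorithms).** An algorithm is $\delta$-correct if, on every instance satisfying A1–A3, it stops and returns the true ranking with probability at least $1-\delta$. Throughout, $\delta\le 1/4$.

We measure sample complexity on *log-concave instances*. Item $i$ has a utility $\theta_i$, and a comparison returns the maximizer of $\theta_i+\xi_i$ over $S$. The $\xi_i$ are fresh i.i.d. variables with a log-concave density $f$. With distinct utilities, these instances satisfy A1–A3. Gumbel noise gives MNL, and Gaussian noise gives the Thurstone model.

We shift and rescale so that the noise has median $0$ and $f(0)=1/2$, which changes no $p_{i,S}$. For the analysis only, we label the items so that $\theta_1>\dots>\theta_n$. For $i\in[n-1]$, *cut* $i$ separates items $1,\dots,i$ from the rest. Its location is $\theta_i$ and its gap is $d_i:=(\theta_i-\theta_{i+1})\wedge\frac14$. Up to universal constants, $d_i$ equals the pairwise gap $\Delta_{i,i+1}=p_{i,\{i,i+1\}}-1/2$ of [1]. Let $d_{\min}:=\min_i d_i$ and
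$$\ell:=\log(n/\delta)+\log\log(1/d_{\min}).$$
The *high-confidence regime* is $\delta\le 1/(n\log(1/d_{\min}))$. In this regime $\ell\le 2\log(1/\delta)$.

Let $F$ be the distribution function of the noise and $\bar F:=1-F$. The *hazard rate* is $h(y):=f(y)/\bar F(y)$ for $y\ge0$, and we set $h(y):=1$ for $y<0$. For real $k\ge2$, define $y_k$ by $\bar F(y_k)=1/k$, and let
$$\beta(k):=h(y_k).$$
The function $\beta$ is continuous and nondecreasing, with $\beta(2)=1$.

**Definition 2 (Tail conditions).** The noise is *soft* if there are $K\ge1$ and $0\le\alpha<1/2$ such that $\beta(k')\le K(k'/k)^\alpha\beta(k)$ for all $k'\ge k\ge2$. It is *slow* if there is $K\ge 1$ such that $\beta(k^2)\le K\beta(k)$ for all $k\ge2$. Slow noise is soft.

| Noise | $\beta(k)^2$ | Tail condition |
|---|---|---|
| Gumbel, logistic, Laplace, exponential | $\Theta(1)$ | slow |
| Gaussian | $\Theta(\log k)$ | slow |
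| Density $\propto\exp(-\lvert y\rvert^a)$, $a\ge1$ | $\Theta((\log k)^{2-2/a})$ | slow |
| Density of order $(\omega-y)^{a-1}$ at an upper endpoint $\omega$, $a\ge1$ | $\Theta(k^{2/a})$ | soft iff $a>2$ |

We write $\lesssim$, $\gtrsim$, and $\asymp$ for relations up to constant factors. The constants are universal, except that results assuming a tail condition may depend on its parameters.

### 1.3 Main results

First, we prove a lower bound $\Omega(H_m\log(1/\delta))$ for every log-concave instance, where $H_m$ is the value of a covering problem on the real line (Theorem 1). For slow noise, $H_m$ has a closed form (Theorem 2). If the lower tail is regular and adjacent utilities differ by at most $1/4$, the bound also holds for algorithms that know the noise law (Theorem 3).

Second, we give a $\delta$-correct algorithm that needs no knowledge of the instance. For soft noise it uses $O(H_m\ell)$ comparisons (Theorem 9). It is therefore optimal on every such instance in the high-confidence regime.

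Third, for every log-concave law, the same algorithm is minimax optimal in that regime over utilities with range at most $B$, where $B\ge1$, and a given minimum gap (Theorems 4 and 9). Consequently, the negative result of [1] on lists extends to exactly those log-concave laws whose hazard rate is bounded (Corollary 10).

## 2 Related works

Feige et al. [2] determined the cost of pairwise ranking with a known common gap. The authors of [1] allowed unknown and unequal gaps, and Lou et al. [3] obtained pairwise bounds that depend only on adjacent gaps. Under MNL, Saha and Gopalan [4] showed that winner-only lists do not improve worst-case approximate ranking. Chen, Li, and Mao [5] gave a nearly instance-optimal algorithm for top-$k$ selection under MNL.

Three works beyond MNL are closest to ours.

- Vojnović and Yun [6] studied passive estimation of utilities. They discovered that the effect of the list size on the mean squared error depends on the noise law, and can be as large as $m^2$.
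- Saha and Gopalan [7] studied best-item identification in random utility models through ratios of winning probabilities. Their bounds do not improve with the list size.
- Alovisetti, Mussi, and Metelli [8] studied approximate ranking under unknown log-concave noise when the whole item set is always shown. Their bounds are worst-case and tight up to logarithmic factors.

Our Lemma 6 is a ratio bound of the kind used in [7, 8], but it records how the ratio grows with the list. To our knowledge, no earlier work determines the cost of exact ranking with adaptively chosen lists up to constants, uniformly in $m$, even for Gaussian noise.

Showing the surviving items and removing them according to win counts is a standard idea; see [9] for choice feedback. Our lower bounds start from the change-of-measure inequality of [10]. Tracking methods [11] attain such bounds as $\delta\to0$ for a fixed instance, but here they would have to explore exponentially many lists. Our upper bound instead uses a discrete form of F. Riesz's rising-sun covering argument.

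## 3 Lower bound analysis

### 3.1 Generic lower bound for $\delta$-correct algorithms

An item wins when its noisy value exceeds a *threshold*, namely the largest noisy value among the other items shown. For a threshold $t$, define
$$q_i(t):=\bar F(t-\theta_i),\qquad e_i(t):=\big(1\wedge d_i\,h(t-\theta_i)\big)^2,\qquad \rho_i(t):=q_i(t)e_i(t).$$
Here $q_i$ is a winning probability, and $e_i$ measures the information about cut $i$ in one win.

**Definition 3 (Threshold complexity).** Let
$$H_m:=\inf\Big\{\mu(\mathbb R)+\sum_{i}\int\Big(q_i+\frac1m\Big)d\mu_i\ :\ \mu_i\le\mu\ \text{ and }\int\rho_i\,d\mu_i\ge1\text{ for all cuts }i\Big\},$$
where $\mu$ and the $\mu_i$ are finite nonnegative measures on $\mathbb R$.

One can read $\mu$ as the time spent at each threshold, and $\mu_i$ as the part of that time used by cut $i$. The objective charges for time, for wins, and for places in the list.

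**Theorem 1 (Lower bound for listwise ranking).** On every log-concave instance, every $\delta$-correct algorithm uses at least
$$\frac{H_m}{320}\log\frac1{2.4\delta}$$
comparisons in expectation.

**Remark.** This and the following lower bounds also apply to any number $T$ such that the algorithm returns the true ranking within $T$ comparisons with probability at least $1-\delta$.

*Proof sketch.* The information that a list gives about a cut is bounded by an average of $\rho_i$ over the threshold. All these thresholds are the largest or second largest noisy value in the list, so one measure $\mu$ dominates them. Full proofs of all results are in the Appendix.

To evaluate $H_m$, group the cuts by the interval $[a,a+1)$, $a\in\mathbb Z$, that contains their location. Sort each group by increasing gap, breaking ties arbitrarily. Let $j_i\ge1$ be the position of cut $i$ in its group, and let $k_i:=m\wedge(1+j_i)$.

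**Theorem 2 (Closed form).** For slow noise,
$$H_m\asymp G_m:=\sum_{i=1}^{n-1}\frac{1}{d_i^2\,\beta(k_i)^2}.$$

Thus, for slow noise, the saving on a cut is set by the number of nearby cuts that are at least as hard.

### 3.2 Model-specific lower bound

An algorithm that knows $f$ need not be correct on all instances satisfying A1–A3. The next result shows that this does not help when the lower tail is regular. Let $r:=f/F$.

**Theorem 3 (Known noise).** Suppose that $F>0$ everywhere and $F(y+\frac14)r(y)^2\le K'$ for all $y\le0$. Let an algorithm be correct with probability at least $1-\delta$ on all instances with noise density $f$. On every such instance whose adjacent utilities differ by at most $1/4$, it uses $\Omega(H_m\log(1/\delta)/(1+K'))$ comparisons in expectation.

Gaussian, Gumbel, logistic, and Laplace noise satisfy this condition.

### 3.3 Lower bound for a bounded utility range

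Let $B\ge1$ and $0<d\le\frac14\wedge\frac Bn$. Let $\mathcal U(B,d)$ be the set of utility vectors with range at most $B$ and all adjacent differences at least $d$. Define
$$k^*:=\max\{k\in[2,m]:k\beta(k)\le n/B\},$$
with $k^*:=2$ if this set is empty.

**Theorem 4 (Minimax lower bound).** There is a vector in $\mathcal U(B,d)$, depending only on $n$, $B$, and $d$, with the following property. For every log-concave noise law and every $m$, every $\delta$-correct algorithm uses
$$\Omega\Big(\frac{n\log(1/\delta)}{d^2\beta(k^*)^2}\Big)$$
comparisons on it in expectation.

## 4 Algorithms and the upper bound for listwise ranking

The algorithm maintains a partial order $P$, the transitive closure of the relations recorded so far. A pair is *pending* if it is incomparable in $P$. An item is *unresolved* if it belongs to a pending pair. Let $w:=\lfloor m/8\rfloor$. We use two published tools.

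- **Noisy binary search [2].** Given $\epsilon$ and $\eta$, it uses $O(\epsilon^{-2}\log(n/\eta))$ comparisons. It locates an item in a sorted list with probability at least $1-\eta$, provided the item's pairwise gap to every list member is at least $\epsilon$.
- **Iterative-Insertion-Ranking (IIR) [1].** Under A1–A3, with probability at least $1-\delta$, it returns the true ranking after $O(\sum_i\Delta_i^{-2}(\log\log\Delta_i^{-1}+\log(n/\delta)))$ pairwise comparisons. Here $\Delta_i$ is the smallest pairwise gap of item $i$. On log-concave instances this is $O(\ell\sum_i d_i^{-2})$.

The first subroutine locates every item to within $w$ positions.

> **Subroutine 1: Coarse-Sorting (CS).** For $s=16,17,\dots$, let $\epsilon=2^{-s}$ and do the following.
>
> 1. Call an item *loose* if it is in more than $w$ pending pairs. Stop if none is loose. Otherwise let $A_s$ consist of the loose items and their pending partners.
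> 2. Start an empty sorted list of *anchors*. For each $u\in A_s$:
>    - Binary search for $u$ among the odd-numbered anchors, and separately among the even-numbered anchors. The at most six anchors in the two closed intervals returned are the candidates.
>    - Estimate the winning probability of $u$ against each candidate to accuracy $\epsilon$.
>    - If some estimate is within $130\epsilon$ of $1/2$, put $u$ in that anchor's cluster. Otherwise insert $u$ as a new anchor, with its own cluster, where the estimates indicate.
> 3. Record in $P$ the order between any two clusters whose anchors are at least $130$ positions apart.
>
> Each search and estimate has error parameter $\delta/(32ns^2)$.

**Lemma 5 (Theoretical performance of CS).** Let $m\ge2100$. On a log-concave instance, with probability at least $1-\delta/4$, CS stops after $O(\ell(n+m^{-2}\sum_i d_i^{-2}))$ comparisons, records only true relations, and records none between adjacent items.

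We next measure how much a list sharpens a pair $u\succ v$. Let $D:=(\theta_u-\theta_v)\wedge\frac14$, and let $S$ contain $u$ and $v$. Define
$$\Phi(t):=F(t-\theta_u+D)\prod_{j\in S\setminus\{u,v\}}F(t-\theta_j),\qquad R(t):=r(t-\theta_u+D)+\sum_{j\in S\setminus\{u,v\}}r(t-\theta_j).$$
Thus $\Phi$ is the law of the threshold faced by $u$ after $v$ is raised to utility $\theta_u-D$, and $R=\Phi'/\Phi$. Set
$$g(S):=m\wedge\sup_{t\ge\theta_u}\min\{h(t-\theta_u),R(t)\},\qquad \gamma(S):=1\wedge Dg(S).$$

**Lemma 6 (Sharpening).** We have $g(S)\ge1/4$ and $p_{u,S}\ge\bar F(t-\theta_u)\Phi(t)$ for all $t$. Moreover,
$$p_{u,S}-p_{v,S}\gtrsim\gamma(S)\,(p_{u,S}+p_{v,S}).$$

As items leave the list, $\gamma$ falls. Early wins can then be much more informative than late ones, and plain win counts would waste this information. The second subroutine combines evidence across time scales without knowing $\gamma$.

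> **Subroutine 2: Multiscale-Test (MT), for an ordered pair $(u,v)$.**
>
> 1. Whenever both items are shown and one of them wins, append $+1$ if $u$ wins, or $-1$ if $v$ wins, to a sequence $Y_1,Y_2,\dots$.
> 2. Epoch $k\ge0$ consists of the indices $2^k\le j<2^{k+1}$. When it is complete, set $Z_k:=2^{-k/2}\sum_{j\in\text{epoch }k}Y_j$.
> 3. With $L:=\lceil2\log_2m\rceil+1$, *certify* $u\succ v$ if
> $$\sum_{l=0\vee(k-L+1)}^{k}(Z_l\vee0)^2>c_k:=2L+4\log\frac{4n^2(k+1)^2}{\delta}.$$

**Lemma 7 (Theoretical performance of MT).** Under A1–A3, with probability at least $1-\delta/4$, all certified relations are true. On a log-concave instance, with probability at least $1-\delta/2$, this holds together with the following statement. Suppose a pair $u\succ v$ is uncertified after appearing in lists $S_1,\dots,S_\tau$, and $\gamma(S_{\sigma'})\le3\gamma(S_\sigma)$ whenever $\sigma<\sigma'$. Then
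$$\sum_{\sigma\le\tau}p_{u,S_\sigma}\gamma(S_\sigma)^2\lesssim\ell.$$

> **Algorithm 3: Top-Down-Racing (TDR).** If $m<2100$, run IIR with error $\delta/4$. Otherwise alternate comparisons between that run of IIR and the procedure below, and return the first answer.
>
> 1. Run CS.
> 2. In each *round*, show the first $m$ unresolved items in a linear extension of $P$, or all of them if fewer remain. Update MT for the pairs shown, and add the certified relations to $P$.
> 3. When the certified relations alone form a chain through all $n$ items, return that chain.
>
> If $P$ becomes inconsistent, or becomes total without such a chain, continue with IIR alone.

The analysis attaches a threshold to each round. Call a cut *open* if some pending pair crosses it. In round $\tau$, let $O_\tau$ be the $w$ highest open cuts, or all of them if fewer remain. Define $t_\tau$ by
$$\sum_{i\in O_\tau}q_i(t_\tau)=\tfrac14.$$
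The *served* cuts are $V_\tau:=\{i\in O_\tau:q_i(t_\tau)\ge1/(8w)\}$. Let $z_\tau$ be the location of the highest open cut, and let $h_\tau:=h(t_\tau-z_\tau)$. Since cuts never reopen, $t_\tau$ and $z_\tau$ are nonincreasing. The definitions also give
$$\sum_{i\in V_\tau}q_i(t_\tau)\ge\tfrac18,\qquad\text{and every open cut with }q_i(t_\tau)>\tfrac1{4w}\text{ is served.}\tag{1}$$

**Lemma 8 (Service received by a cut).** On the events of Lemmas 5 and 7, every cut $i$ satisfies:

(a) $\sum_{\tau:\,i\in V_\tau}q_i(t_\tau)(1\wedge d_ih_\tau)^2\lesssim\ell$;

(b) if the noise is soft, $\sum_{\tau:\,i\in V_\tau}\rho_i(t_\tau)\lesssim\ell$.

**Theorem 9 (Theoretical performance of TDR).** TDR is $\delta$-correct. On a log-concave instance, with probability at least $1-\delta$, it returns the true ranking and satisfies the following bounds.

(a) If the noise is soft, it uses $O(H_m\ell)$ comparisons.

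(b) For any log-concave noise, if the utilities lie in $\mathcal U(B,d)$, it uses $O(n\ell/(d^2\beta(k^*)^2))$ comparisons.

*Proof sketch of (a).* For soft noise, lowering the threshold increases the information per round, up to a constant, and decreases the information per win. Compare TDR with any solution of Definition 3. A covering argument shows that, in all but $O(H_m\ell)$ rounds, TDR has already matched the service that this solution gives at higher thresholds. A cut that is still open must therefore receive most of its service in that solution at lower thresholds. Wins are less informative there, so the solution pays for enough wins to cover those spent by TDR.

## 5 Discussions on listwise ranking

**Corollary 10 (When lists help).** Fix a log-concave noise law and consider the high-confidence regime.

- If $h$ is bounded, then on every instance and for every $m$, the pairwise algorithm IIR is within a factor $O(\sup h^2)$ of every $\delta$-correct algorithm.
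- If $h$ is unbounded, then for every $m$ there is an instance on which TDR beats every $\delta$-correct pairwise algorithm by a factor $\Omega(\beta(m)^2)$. This factor tends to infinity with $m$.

*Proof.* If $h$ is bounded, then $\rho_i\le q_id_i^2\sup h^2$. Hence $H_m\ge\sum_id_i^{-2}/\sup h^2$, and Theorem 1 applies. For the second claim take $n=m^2$, $B=1$, and $d=1/n$. Then $k^*=m$, because $\beta(m)\le m$. Compare Theorem 9(b) with Theorem 4 for list size $2$. ∎

**Corollary 11 (Thurstone model).** Let the noise be Gaussian and let all adjacent utility differences equal $d\le1/4$. In the high-confidence regime, the optimal sample complexity is
$$\Theta\Big(\frac{n\log(1/\delta)}{d^2\log(m\wedge d^{-1})}\Big),$$
whether or not the algorithm knows the noise law.

*Proof.* Let $M=m\wedge d^{-1}$. Every $k_i$ is $O(M)$, and at most $(nd+2)\sqrt M\le3n/\sqrt M$ cuts have $k_i<\sqrt M$. Thus $G_m\asymp nd^{-2}/\log M$. Apply Theorems 2, 3, and 9(a). ∎

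For $\delta=n^{-2}$ and $m\le1/d\le e^n$, this is $\Theta(d^{-2}\,n\log_mn)$. So the $\log m$ saving found in [1] for negligible noise persists under Gaussian noise, even when adjacent comparisons are nearly fair coin flips.

## 6 Conclusion

For log-concave noise, the hazard rate determines whether lists can outperform pairs in exact ranking. For soft noise, showing the highest unresolved items is optimal on every instance in the high-confidence regime.

Two limitations remain. For noise that is not soft, such as uniform noise, we prove minimax optimality but not instance optimality. For larger $\delta$, our bounds differ by the factor $\ell/\log(1/\delta)$. We have not optimized the numerical constants.

## References

[1] W. Ren, J. Liu, and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. NeurIPS, 2019.

[2] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. SIAM Journal on Computing, 1994.

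[3] H. Lou, T. Jin, Y. Wu, P. Xu, Q. Gu, and F. Farnoud. Active ranking without strong stochastic transitivity. NeurIPS, 2022.

[4] A. Saha and A. Gopalan. Active ranking with subset-wise preferences. AISTATS, 2019.

[5] X. Chen, Y. Li, and J. Mao. A nearly instance optimal algorithm for top-k ranking under the multinomial logit model. SODA, 2018.

[6] M. Vojnović and S.-Y. Yun. Parameter estimation for Thurstone choice models. arXiv:1705.00136, 2017.

[7] A. Saha and A. Gopalan. Best-item learning in random utility models with subset choices. AISTATS, 2020.

[8] D. Alovisetti, M. Mussi, and A. M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.

[9] J. Yang and Y. Feng. Nested elimination: A simple algorithm for best-item identification from choice-based feedback. ICML, 2023.

[10] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

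[11] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[12] M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. Economic Theory, 2005.

[13] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. Annals of Probability, 1996.

[14] A. Prékopa. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum, 1973.

## Appendix: Proofs

### A.1 Facts about the noise

Take $f=0$ outside the interior of its support. Set $h=\infty$ where $\bar F=0$, and $r=\infty$ where $F=0$. The functions $F$ and $\bar F$ are log-concave, so $h$ is nondecreasing and $r$ is nonincreasing [12]. The function $q\mapsto f(\bar F^{-1}(q))$ is concave on $(0,1)$ [13]. It equals $1/2$ at $q=1/2$, so it lies between $q\wedge(1-q)$ and $1$. Hence
$$f\le1,\qquad f\ge\tfrac14\text{ on }[-\tfrac14,\tfrac14].\tag{2}$$

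Let $f^*(y):=\sup_{z\ge y}f(z)$. For $y\ge0$, either $f(y)\ge1/2$ or $f$ is nonincreasing beyond $y$. Therefore
$$f^*(y)\le2f(y)\ \text{ for }y\ge0,\qquad f^*\le2h\bar F\ \text{ wherever }\bar F>0.\tag{3}$$
Since $\beta(k)=kf(y_k)$, we get $\beta(k)\le k$ and $\beta(k')\le2(k'/k)\beta(k)$ for $k'\ge k$.

Two items at utility distance $D$ have pairwise gap $\Delta=\mathbb E[F(\xi+D)-F(\xi)]$. By (2), using $\xi\in[-\frac14,0]$ for the lower bound,
$$(D\wedge\tfrac14)/64\le\Delta\le D.\tag{4}$$

For soft noise put $\kappa:=1-2\alpha>0$. For any $D>0$, the function $\rho(y)=\bar F(y)(1\wedge Dh(y))^2$ satisfies
$$\rho(y')\le K^2\big(\bar F(y')/\bar F(y)\big)^\kappa\rho(y)\qquad(y\le y',\ \bar F(y)>0).\tag{5}$$

For slow noise, iteration gives $\beta(k')\le K(\log k'/\log k)^{\log_2K}\beta(k)$. Since $\log k'/\log k\le1+\log_2(k'/k)$, slow noise is soft with $\alpha=1/8$.

### A.2 Proof of Theorem 1

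Let $T_S$ be the expected number of comparisons over $S$. We may assume $T:=\sum_ST_S<\infty$. For any instance $p'$ that satisfies A1–A3 and has a different ranking, the change-of-measure inequality [10] gives
$$\sum_ST_S\,\mathrm{KL}(p_{\cdot,S}\,\|\,p'_{\cdot,S})\ge\log\frac1{2.4\delta}.\tag{6}$$
For the Remark, apply the same inequality to the algorithm stopped after $T$ comparisons.

Fix a cut $i$. In each list containing both $i$ and $i+1$, replace their winning probabilities by their average. Then move a small multiple of their original difference from $i$ to $i+1$. The result satisfies A1–A3 with these two items exchanged. Letting the perturbation vanish and using $\mathrm{KL}\le\chi^2$ gives
$$\sum_{S\ni i,i+1}T_SI_i(S)\ge\log\frac1{2.4\delta},\qquad I_i(S):=\frac{(p_{i,S}-p_{i+1,S})^2}{p_{i,S}+p_{i+1,S}},\tag{7}$$
where $0/0:=0$.

For any $S\ni i+1$, let $M$ be the largest noisy value in $S\setminus\{i+1\}$, and let $\pi(x):=\mathbb E\bar F(M-x)$. Write $a_{i,S}:=\pi(\theta_i)$. This is the winning probability of item $i+1$ after its utility is raised to $\theta_i$.

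If $i\in S$, this change lowers the winning probability of $i$ to $a_{i,S}$, and all of that loss goes to $i+1$. Thus $0\le p_{i,S}-a_{i,S}\le a_{i,S}-p_{i+1,S}$, and
$$I_i(S)\le4\,\frac{(\pi(\theta_i)-\pi(\theta_{i+1}))^2}{\pi(\theta_i)}.\tag{8}$$
By (3) and $h\ge1$,
$$\bar F(t-\theta_i)-\bar F(t-\theta_{i+1})\le4q_i(t)\sqrt{e_i(t)}.\tag{9}$$
The Cauchy–Schwarz inequality now gives $I_i(S)\le64\,\mathbb E\rho_i(M)$.

Let $\mu_i:=\sum_{S\ni i+1}T_S\,\mathrm{Law}(M)$. Let $\mu$ be the sum over $S$ of $T_S$ times the sum of the laws of the largest and second largest noisy values in $S$. Then $\mu_i\le\mu$, $\mu(\mathbb R)=2T$, and $\sum_i\mu_i(\mathbb R)\le mT$.

If $i+1$ is not the best item of $S$, let $j$ be the next better item in $S$. Since $\theta_j\ge\theta_i$, item $j$ wins with probability at least $a_{i,S}$ even after $i+1$ is raised. So $a_{i,S}\le p_{j,S}$, and distinct $i$ give distinct $j$. Hence $\sum_ia_{i,S}\le2$ and $\sum_i\int q_i\,d\mu_i\le2T$.

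The objective in Definition 3 is thus at most $5T$. By (7), the measures become feasible after multiplication by $64/\log(1/(2.4\delta))$. ∎

### A.3 Proof of Theorem 2

*Lower bound.* Let $a_i:=d_i^{-2}\beta(k_i)^{-2}$ and $q=q_i(t)$. Then $a_i\rho_i(t)\le q\,\beta(2\vee q^{-1})^2/\beta(k_i)^2$ for $q>0$.

If $q\ge k_i^{-4}$, this is at most $K^4q$. Otherwise $t>\theta_i$, and the bound is $O(q^{3/4})$ because $\beta(k)\lesssim k^{1/8}$. When $k_i=m$, we have $q^{3/4}\le1/m$. When $k_i=1+j_i$, we have $q^{3/4}\le j_i^{-2}e^{-(t-\theta_i)/4}$, because $h\ge1$. Therefore
$$a_i\rho_i(t)\lesssim q_i(t)+\frac1m+j_i^{-2}e^{-(t-\theta_i)/4}\mathbf 1\{t>\theta_i\}.$$
For each $t$, the last terms sum over $i$ to $O(1)$. Integrate against a feasible $\mu_i$, use $\mu_i\le\mu$ for the last term, and sum over $i$. This gives $G_m\lesssim H_m$.

*Upper bound.* Within one unit interval, consider the block of cuts with $2^l\le j_i<2^{l+1}$. Set $k=2\vee\sqrt{m\wedge2^l}$ and $b=\beta(k)$. Every cut of this interval with $j_i<2^{l+1}$ has $k_i\le k^4$, and so $\beta(k_i)\le K^2b$.

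For a cut in the block, let $t_i$ be the multiple of $1/b$ in $(\theta_i+y_k-1/b,\ \theta_i+y_k]$. Then $1/k\le q_i(t_i)\le e/k$ and $h(t_i-\theta_i)\gtrsim b$. Let $\mu_i$ be an atom at $t_i$ of mass
$$1/\rho_i(t_i)\lesssim k\big(1+(d_ib)^{-2}\big).$$
Its integral term in the objective is $O(1+a_i)$.

The block uses $O(b)$ distinct points. Add to $\mu$, at each of them, the largest of these masses. Since $bk\le k^2\lesssim2^l$, this adds $O(2^l(1+(d'b)^{-2}))$, where $d'$ is the gap in position $2^l$. That amount is $O(\sum(1+a_i))$, summed over the cuts with $2^{l-1}<j_i\le2^l$. Summing over all blocks gives $H_m\lesssim n+G_m$.

Finally, a unit interval with $\nu$ cuts has first term at least $16\vee(\nu-1)^2$ in $G_m$. Hence $n\lesssim G_m$. ∎

### A.4 Proof of Theorem 3

Use the alternative that raises $\theta_{i+1}$ to just above $\theta_i$. By continuity, it suffices to bound the divergence when it is raised to exactly $\theta_i$. Only lists containing $i+1$ change.

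Revealing all other noisy values can only increase the divergence. Put $y=M-\theta_i$ and $\psi(a,b)=a\log(a/b)-a+b$. The divergence is then at most the expectation of
$$\psi\big(\bar F(y+d_i),\bar F(y)\big)+\psi\big(F(y+d_i),F(y)\big).$$

Since $\psi(a,b)\le(a-b)^2/b$, (9) bounds the first term by $16\rho_i(M)$. The same holds for the second term when $y\ge0$, because then $F(y)\ge\bar F(y)$. For $y<0$, use $\psi(a,b)\le\frac a2\log^2(a/b)$, valid for $a\ge b$. The second term is then at most
$$\tfrac12F(y+\tfrac14)\,d_i^2\,r(y)^2\le K'\rho_i(M).$$
Thus (6) gives $(32+K')\int\rho_i\,d\mu_i\ge\log(1/(2.4\delta))$. Conclude as in A.2. ∎

### A.5 Proof of Theorem 4

Take as utilities the $n$ smallest numbers in $\{2jB/n,\ 2jB/n+d:j=0,1,\dots\}$. This vector is in $\mathcal U(B,d)$ and has at least $\lfloor n/2\rfloor$ adjacent differences equal to $d$. Write $k=k^*$ and $b=\beta(k)$. By (7), it suffices to show for every list $S$ that
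$$\sum_iI_i(S)\lesssim d^2b^2,\tag{10}$$
where the sum is over those cuts with difference $d$ and $i,i+1\in S$.

Let $N(t):=\sum_{j\in S}\bar F(t-\theta_j)$. We first claim that
$$|N'(t)|\le\sum_{j\in S}f^*(t-\theta_j)\le4b(1+N(t)).\tag{11}$$
By (3), items with $t-\theta_j\le y_k$ contribute at most $2bN(t)$, and each other item contributes at most $2b/k$. This proves (11) if $k=m$. If $k<m$, then $kb\ge n/B$. The utilities form two arithmetic progressions of step $2B/n$, and the remaining items of each contribute at most
$$f^*(y_k)+\frac n{2B}\int_{y_k}^\infty f^*\le\frac{2b}k+\frac n{Bk}\le2b.$$
This proves the claim.

By (8) and the mean value theorem, $I_i(S)\le4d^2\pi'(x)^2/\pi(x)$ for some $x\in[\theta_{i+1},\theta_i]$. Let $c$ be the best item of $S$, and write $F_j,f_j,r_j$ for the functions shifted by $\theta_j$. Put
$$U(t):=f(t-x)\prod_{j\in S\setminus\{c,i+1\}}F_j(t).$$
Then $\pi(x)=\int UF_c$ and $\pi'(x)=A_1+A_2$, where
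$$A_1=\int Uf_c,\qquad A_2=\int UF_c\sum_{j\in S\setminus\{c,i+1\}}r_j.$$

*The term $A_1$.* Since $f\le1$, we have $\pi(x)\ge\int UF_c\,dF_c\ge A_1^2/(2\sup U)$. The last step holds because, for a given $A_1$ and $\sup U$, the integral is smallest when the mass lies at the smallest values of $F_c$. Also $U(t)\le f^*(t-\theta_i)e^{2-N(t)}$. As $f^*$ is nonincreasing and at most $1$,
$$\sup_tf^*(t-\theta_i)e^{-N(t)}\le e^{-|S|}+\int f^*(t-\theta_i)|N'|e^{-N}dt.$$
Summing over $i$ and using (11) gives $\sum_iA_1^2/\pi(x)\lesssim b$.

*The term $A_2$.* By Cauchy–Schwarz, $A_2^2/\pi(x)\le\int UF_c(\sum_jr_j)^2$. Expand the square. For $j\ne j'$, the denominators of $r_jr_{j'}$ cancel against factors of $U$. For $j=j'$, one denominator cancels and the other is handled by $F_c\le F_j$. In each case the remaining product omits at most three items of $S$. Hence
$$A_2^2/\pi(x)\le\int f^*(t-\theta_i)\,N'(t)^2\,e^{3-N(t)}dt.$$
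By (11), the sum over $i$ is $O(b^2)\int(1+N)^2e^{-N}|N'|\,dt=O(b^2)$. Together the two estimates prove (10). ∎

### A.6 Proof of Lemma 5

Consider phase $s$. We show by induction that the anchors are correctly sorted and more than $129\epsilon$ apart in utility.

By (4), a new item has pairwise gap below $\epsilon$ with at most one anchor. So at least one of its two searches meets the hypothesis of [2]. With probability at least $1-\delta/4$, all such searches and all estimates succeed, in all phases. The item's true neighbors among the anchors are then candidates.

If the item becomes an anchor, its gaps to the candidates exceed $129\epsilon$. It is therefore inserted correctly, and the invariant is preserved. Otherwise, by (4), it is within $64\cdot131\epsilon<65\cdot129\epsilon$ of its anchor.

Consequently, two clusters at least $130$ positions apart have an anchor strictly between them. All recorded relations are true, and none joins adjacent items.

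An item that is loose after the phase was loose before it, so all its pending partners are in $A_s$. They lie in at most $259$ clusters. One of these is *large*, meaning that it has more than $w/259\ge1$ items. So $A_{s+1}$ is contained in the clusters within $260$ positions of a large cluster. Thus $|A_{s+1}|$ is at most a constant times the total size of the large clusters.

A large cluster $C$ spans an interval of length $O(\epsilon)$ containing at least $|C|-1$ adjacent gaps. At least $(|C|-1)/2$ of these are $O(\epsilon/m)$. Each gap belongs to $O(1)$ such intervals. For a universal constant $C_0$, it follows that
$$|A_{s+1}|\lesssim\#\{i:d_i\le C_02^{-s}/m\}.$$
There are therefore $O(\log(1/d_{\min}))$ phases, and phase $s$ costs $O(4^s|A_s|\ell)$. Summing the geometric series for each cut proves the bound. ∎

### A.7 Proof of Lemma 6

At $t=\theta_u$ we have $h(0)=1$ and $R(t)\ge f(D)\ge1/4$. So $g:=g(S)\ge1/4$.

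Let $M$ have distribution function $\Phi$, and let $\pi(x):=\Pr(x+\xi>M)$. Raising $v$ hurts $u$, so
$$p_{u,S}\ge\pi(\theta_u)\ge\bar F(t-\theta_u)\Phi(t).$$
Moving both $u$ and $v$ to $\theta_u-D$ helps $v$, so $p_{v,S}\le\pi(\theta_u-D)$.

Choose $t\ge\theta_u$ such that $h(y)\ge g/2$ and $R(t)\ge g/2$, where $y=t-\theta_u$. Let $X=\theta_u+\xi$. Split the event $X>M$ into the cases $M\ge t$, $X\le t$, and $M<t<X$. The monotonicity of $h$ and $R$ gives
$$\pi(\theta_u)=\int_t^\infty\bar F(s-\theta_u)\Phi'(s)\,ds+\int_{-\infty}^tf(s-\theta_u)\Phi(s)\,ds+\bar F(y)\Phi(t)\le\frac2g\pi'(\theta_u)+\bar F(y)\Phi(t),$$
where $\pi'(\theta_u)=\int f(s-\theta_u)\Phi'(s)\,ds$.

By (2) and unimodality, $f\ge f(y)/4$ on $[y-\frac14,y]$. Also $\Phi(t-\frac14)\le e^{-1/32}\Phi(t)$. Thus
$$\pi'(\theta_u)\gtrsim f(y)\Phi(t)\gtrsim g\bar F(y)\Phi(t).$$
Combining the last two displays gives $\pi'(\theta_u)\ge cg\,\pi(\theta_u)$ for a universal $c>0$.

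The function $\pi(x)=\int f(s-x)\Phi(s)\,ds$ is log-concave, as a marginal of a log-concave function [14]. Hence
$$p_{v,S}\le\pi(\theta_u-D)\le e^{-cDg}\pi(\theta_u)\le e^{-cDg}p_{u,S},$$
which implies the last claim. ∎

### A.8 Proof of Lemma 7

Fix a pair. Let $\nu_j$ be the mean of $Y_j$ given the past, the current list, and the fact that one of the two items wins. If the sequence ends, extend it by fair signs. Write $Z_l=\bar\nu_l+\zeta_l$, where $\bar\nu_l=2^{-l/2}\sum_{j\in\text{epoch }l}\nu_j$.

By Hoeffding's lemma, $\zeta_l$ is $1$-sub-Gaussian given the earlier epochs. So the conditional expectation of $e^{\zeta_l^2/4}$ is at most $\sqrt2$. Let $\|\cdot\|$ be the Euclidean norm over the epochs used in test $k$. Then
$$\Pr(\|\zeta\|^2>c_k)\le2^{L/2}e^{-c_k/4}.$$
By a union bound, with probability at least $1-\delta/4$, we have $\|\zeta\|^2\le c_k$ for all pairs and all $k$.

If $v\succ u$, then A3 gives $Z_l\vee0\le|\zeta_l|$. So no false relation is certified.

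Now let $u\succ v$ be uncertified, and let $k$ be its last complete epoch. Since $\bar\nu\ge0$, we have $\|Z\vee0\|\ge\|\bar\nu\|-\|\zeta\|$. Hence $\|\bar\nu\|^2\le4c_k$.

Let $\gamma_{(j)}$ be the value of $\gamma$ at observation $j$. Lemma 6 gives $\nu_j\gtrsim\gamma_{(j)}$. By the assumed near-monotonicity, the observations made so far in epoch $l+1$ satisfy $\sum\gamma_{(j)}^2\lesssim\bar\nu_l^2$. Summing over the epochs $l$ in test $k$ covers all observations after epoch $0\vee(k-L+1)$.

The uncovered part is either one observation, contributing at most $1$, or at most $2^{k+1}/m^2$ observations. All values of $\gamma$ lie in $[D/4,mD]$, so in the latter case these contribute $O(\bar\nu_k^2)$. Therefore
$$\sum_j\gamma_{(j)}^2\lesssim c_k.$$
In particular $2^kd_{\min}^2\lesssim c_k$, which implies $c_k\lesssim\ell$. If there are no observations, the sum is zero.

Finally, let $X_\sigma:=\gamma(S_\sigma)^2\mathbf 1\{u\text{ wins }S_\sigma\}\in[0,1]$. The process $\exp\sum_\sigma(\frac12\mathbb E[X_\sigma\mid\text{past}]-X_\sigma)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/4$, for all pairs and all times,
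$$\sum_\sigma p_{u,S_\sigma}\gamma(S_\sigma)^2\le2\sum_\sigma X_\sigma+2\log(4n^2/\delta).$$
Since $\sum_\sigma X_\sigma\le\sum_j\gamma_{(j)}^2$, the lemma follows. ∎

### A.9 Proof of Lemma 8

On the stated events, $P$ agrees with the true ranking, and every item has at most $w$ pending partners. By transitivity, an item is unresolved exactly when one of the cuts next to it is open. Let $S_\tau$ be the list in round $\tau$. It has three properties.

*(i) It contains the $4w$ best unresolved items, and every pending pair that crosses a cut in $O_\tau$.* Each of those $4w$ items is preceded in the linear extension by fewer than $5w\le m$ unresolved items. If $i\in O_\tau$, at most $2w$ unresolved items lie above cut $i$. Every item between the two members of a pending pair is pending with one of them, so their ranks differ by at most $2w$. The pair is therefore among the $4w$ best unresolved items.

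*(ii) For every pair in $S_\tau$, we have $\Phi(t_\tau)\gtrsim1$.* Each item of $S_\tau$ exceeds $t_\tau$ with probability at most $1/4$, and so does the raised item $v$. These probabilities sum to at most $1/2$ over the items next to cuts in $O_\tau$. Each other item contributes at most $1/(4w)$. The total is $O(1)$.

*(iii) If a pair is shown in rounds $\sigma<\sigma'$, then $\gamma(S_{\sigma'})\le3\gamma(S_\sigma)$.* Apart from the pair itself, $S_\sigma$ contains either all other unresolved items or at least the best $4w-2\ge m/3$ of them. The list $S_{\sigma'}$ consists of at most $m$ items that were unresolved in round $\sigma$. Since $r(t-\theta)$ is nondecreasing in $\theta$, the function $R$ grows by at most a factor $3$.

Let cut $i$ be open at the start of some round, and choose a pending pair $u\succ v$ that crosses it. Then $\theta_u\ge\theta_i$ and $D\ge d_i$. By (i), this pair was shown in every round so far in which $i$ was served. By (iii) and Lemma 7, the sum of $p_{u,S_\tau}\gamma(S_\tau)^2$ over those rounds is $O(\ell)$; the current round adds at most $1$.

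It remains to bound each such term from below. Put $y=t_\tau-\theta_u>0$. Since $\bar F(y)\ge1/(8w)$, we have $h(y)\le m$.

*(a)* If $\bar F(y)\le1/8$, then the other items of $S_\tau$ have tail probabilities at $t_\tau$ summing to at least $1/8$. Their hazard rates there are at least $h_\tau$, so $R(t_\tau)\ge h_\tau/8$. Also $h_\tau\le h(y)\le m$. If instead $\bar F(y)>1/8$, then $h_\tau\le8$. In both cases $g(S_\tau)\ge h_\tau/32$. By (ii) and Lemma 6, $p_{u,S_\tau}\gtrsim q_i(t_\tau)$. This proves (a).

*(b)* Let $\eta:=\kappa\wedge\frac14$, and define
$$y':=\sup\{s\in[0,y]:R(\theta_u+s)\ge\eta h(s)\}.$$
The set contains $0$, and $h$ is continuous on $[0,y]$. Hence $g(S_\tau)\ge\eta h(y')$. On $(y',y]$ we have $R(\theta_u+s)<\eta h(s)$. Integrating gives
$$\Phi(\theta_u+y')\ge\Phi(t_\tau)\big(\bar F(y)/\bar F(y')\big)^\eta.$$
With $\rho$ as in (5), Lemma 6 at $t=\theta_u+y'$ and property (ii) yield
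$$p_{u,S_\tau}\gamma(S_\tau)^2\gtrsim\rho(y')\big(\bar F(y)/\bar F(y')\big)^\eta\gtrsim\rho(y)\gtrsim\rho_i(t_\tau).$$
The last two steps use (5), together with $\eta\le\kappa$, $\theta_u\ge\theta_i$, and $D\ge d_i$. ∎

### A.10 Proof of Theorem 9

*Correctness.* With probability at least $1-\delta/2$, IIR stops correctly and MT certifies nothing false. TDR then stops with the true ranking, whatever CS does.

For the cost, work on the success event of IIR and, if $m\ge2100$, on the events of Lemmas 5 and 7. Together they have probability at least $1-\delta$. Once no cut is open, $P$ is the true order. Its adjacent relations must all have been certified, since CS records none of them. So TDR returns.

*The cost of CS, and small $m$.* For soft noise, $\rho_i\le q_i$ and $\rho_i\le K^2d_i^2\beta(m)^2(q_i+1/m)$. Thus
$$H_m\gtrsim n+m^{-2}\sum_id_i^{-2}.$$
In (b), the same expression is $O(n/(d\beta(k^*))^2)$, because $\beta(k^*)\le m$ and $d\beta(k^*)\le1$. These estimates cover CS, and they cover IIR when $m<2100$.

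It remains to bound the number of rounds for $m\ge2100$. The arguments below apply to any finite initial sequence of rounds, so they also prove termination.

**Proof of (a).** Take a feasible solution in Definition 3 with objective at most $2H_m$.

*Step 1: Restrict the thresholds.* We modify the solution so that each $\mu_i$ is supported on $t\le\theta_i+y_w$. Let $b=\beta(w)$. For $j\ge1$, take the part of $\mu_i$ on
$$\big(\theta_i+y_w+(j-1)/b,\ \ \theta_i+y_w+j/b\big],$$
shift it down by $j/b$, and multiply it by $K^2e^{-\kappa(j-1)}$.

Before the shift, $q_i\le e^{-(j-1)}/w$ on this part. After it, $1/w\le q_i\le e/w$. By (5), $\int\rho_i\,d\mu_i$ does not decrease. Add to $\mu$ all its own shifts by $j/b$, with the same weights. This preserves $\mu_i\le\mu$. The weights are summable and $w\asymp m$, so the objective remains $O(H_m)$.

Define $\bar\rho_i(t):=\sup\{\rho_i(s):t\le s\le\theta_i+y_w\}$, with value $0$ when $t>\theta_i+y_w$. This function is nonincreasing, and it is at most $K^2\rho_i$ by (5). By (1), an open cut with $\bar\rho_i(t_\sigma)>0$ is served in round $\sigma$. Lemma 8(b) therefore gives a number $\lambda=O(\ell)$ such that, whenever cut $i$ is open in round $\tau$,
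$$\sum_{\sigma\le\tau}\bar\rho_i(t_\sigma)\le\lambda,\qquad\sum_{\sigma\le\tau:\,i\in V_\sigma}\rho_i(t_\sigma)\le\lambda.\tag{12}$$

*Step 2: Count the bad rounds.* Call round $\tau$ *good* if
$$2\lambda\,\mu\big((t_\tau,s]\big)\le\#\{\sigma\le\tau:t_\sigma\le s\}\qquad\text{for all }s\ge t_\tau,\tag{13}$$
and *bad* otherwise.

Take the last bad round $\tau$ and a value $s$ that violates (13). Remove the rounds counted on the right side. They form a run ending at $\tau$, of length less than $2\lambda\mu((t_\tau,s])$. Every remaining earlier round has threshold above $s$. Repeating this procedure therefore uses disjoint intervals $(t_\tau,s]$. Hence there are at most $2\lambda\mu(\mathbb R)$ bad rounds.

*Step 3: Count the good rounds.* Fix a cut $i$ that is served in some good round, and let $\tau$ be the last such round. The superlevel sets of $\bar\rho_i$ are half-lines. Integrating (13) over these sets and using (12) gives
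$$2\lambda\int_{t>t_\tau}\bar\rho_i\,d\mu\le\sum_{\sigma\le\tau}\bar\rho_i(t_\sigma)\le\lambda.$$
Since $\mu_i\le\mu$, and $\rho_i\le\bar\rho_i$ on the support of $\mu_i$, feasibility forces $\int_{t\le t_\tau}\rho_i\,d\mu_i\ge1/2$. As $e_i$ is nondecreasing,
$$\int q_i\,d\mu_i\ge\frac1{2e_i(t_\tau)}.$$
For $\sigma\le\tau$ we have $e_i(t_\sigma)\ge e_i(t_\tau)$. So (12) gives
$$\sum_{\sigma\le\tau:\,i\in V_\sigma}q_i(t_\sigma)\le\frac\lambda{e_i(t_\tau)}\le2\lambda\int q_i\,d\mu_i.$$
Now sum over $i$. By (1), each good round contributes at least $1/8$ to the left side. There are thus at most $16\lambda\sum_i\int q_i\,d\mu_i$ good rounds. Together with Step 2, the number of rounds is $O(H_m\ell)$.

**Proof of (b).** Let $k=k^*\wedge w$ and $b=\beta(k)$. Then $b\asymp\beta(k^*)$ and $db\le1$.

*Rounds with $h_\tau\ge b$.* By (1), each such round contributes at least $(db)^2/8$ to the sum over all cuts of the expressions in Lemma 8(a). So there are $O(n\ell/(db)^2)$ of them.

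*Rounds with $h_\tau<b$.* If such a round exists, then $b>1$. Hence $k^*>2$ and $kb\le n/B$. Put $q=\bar F(t_\tau-z_\tau)$. Since $0\le t_\tau-z_\tau<y_k$, we have $q>1/k$, and (3) gives $qh_\tau\ge b/(2k)$.

Let $W_\tau:=[z_\tau-1/(4h_\tau),\,z_\tau]$. By (3), every open cut $i$ located in $W_\tau$ has $q_i(t_\tau)\ge q/2>1/(2w)$. It is therefore served, and its term in Lemma 8(a) is at least $d^2h_\tau b/(4k)$.

Define $\Psi(z):=\sum_\tau h_\tau\mathbf 1\{z\in W_\tau\}$, summing over the rounds of this second kind. Fix $z$ with $\Psi(z)>0$, and let $\tau$ be the last of these rounds with $z\in W_\tau$. Every earlier $W_\sigma$ that contains $z$ also contains $z_\tau$, because $z\le z_\tau\le z_\sigma$. The cut at $z_\tau$ is open in all those rounds. Applying Lemma 8(a) to that cut gives
$$\Psi(z)\lesssim\frac{\ell k}{d^2b}.$$
Each round contributes $1/4$ to $\int\Psi$, and $\Psi$ is supported on an interval of length at most $B+1/4$. Hence the number of these rounds is
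$$O\Big(\frac{B\ell k}{d^2b}\Big)=O\Big(\frac{n\ell}{d^2b^2}\Big).$$

Alternating with IIR at most doubles the cost. This completes the proof. ∎
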